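\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\lrcorner$}}{\end{proof}}

\newcommand{\lsta}{\textsf{Local $k$-STA}}
\newcommand{\ds}{\textsc{Dominating Set}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}

\title{A Short Hardness Proof for Local Search\\ in Hedonic Seat Arrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit local search for \textsc{Seat Arrangement}, where $n$ agents occupy the vertices of a graph and each agent adds up its preferences for its neighbors. The problem \lsta{} asks whether at most $k$ swaps suffice to make a given arrangement stable. Bodlaender, Hanaka, Jaffke, Ono, Otachi, and van der Zanden proved that it is W[1]-hard for the parameter $k+\gamma$, where $\gamma$ is the vertex cover number of the graph, and that it has no $n^{o(k+\gamma)}$-time algorithm under ETH. Both results hold for symmetric preferences with four values. We give a much shorter proof, by a direct reduction from \ds{}. The reduction yields W[2]-hardness, uses symmetric preferences with only two values, and needs only one clique of order $k+2$ together with isolated vertices.
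\end{abstract}

\section{Introduction}

Suppose that $n$ agents sit on the $n$ vertices of a \emph{seat graph}, and that each of them cares about who sits on the adjacent vertices. Two agents will want to trade seats if both gain from doing so, and an arrangement without such a pair is \emph{stable}. This is the \textsc{Seat Arrangement} model of Bodlaender, Hanaka, Jaffke, Ono, Otachi, and van der Zanden~\cite{BHJOOZ}.

When the preferences are symmetric, a stable arrangement always exists~\cite{MS19}. However, it may be far from the way the agents are currently seated. The problem \lsta{} asks whether there is one within $k$ swaps. Bodlaender et al.~\cite{BHJOOZ} prove that \lsta{} is W[1]-hard parameterized by $k$, even for symmetric preferences. Their reduction uses four preference values and a seat graph of vertex cover number $\gamma=O(k)$. It therefore also gives hardness for $k+\gamma$, and it excludes running time $n^{o(k+\gamma)}$ under the Exponential Time Hypothesis (ETH). This theorem has by far the longest proof in~\cite{BHJOOZ}, and it is the result that we reprove.

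\subsection{Our contribution}

We show that \lsta{} is W[2]-hard, and hence W[1]-hard, even if the preferences are symmetric and two-valued and the seat graph is a clique of order $k+2$ plus isolated vertices (Theorem~\ref{thm:main}). The hardness for $k+\gamma$ and the lower bound under ETH follow at once (Corollaries~\ref{cor:vc} and~\ref{cor:eth}). The only outside results in the proofs are the standard lower bounds for \ds{}.

The simplification comes from the choice of what stability is made to express. The reduction in~\cite{BHJOOZ} starts from \textsc{Independent Set}, so it must detect a conflict between two \emph{selected} agents. As a swap takes two willing agents, this calls for auxiliary agents who are ready to replace a dissatisfied one. Much of the proof then goes into showing that the auxiliary agents stay where they were put and create no other blocking pair.

We let the \emph{unselected} agents do the checking. In our instance, the clique still contains an agent who wants to leave after any $k$ swaps. Stability then requires that nobody outside wants that seat, which is a domination condition. In particular, we never have to determine which swaps were made. Table~\ref{tab:compare} compares the two proofs.

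\begin{table}[t]
\centering
\caption{The two reductions to \lsta{} with symmetric preferences.}
\label{tab:compare}
\begin{tabular}{l|c|c|}
\cline{2-3}
 & Bodlaender et al.~\cite{BHJOOZ} & This paper \\ \hline
\multicolumn{1}{|l|}{Source problem} & \textsc{Independent Set} & \ds{} \\ \hline
\multicolumn{1}{|l|}{Seat graph} & clique, two stars & clique, isolated vertices \\ \hline
\multicolumn{1}{|l|}{Preference values} & $-|V(H)|,\,-1,\,0,\,1$ & $-n,\,1$ \\ \hline
\multicolumn{1}{|l|}{Correctness proof} &
\begin{tabular}[c]{@{}c@{}}six claims (one with seven\\ cases), two observations\end{tabular} &
\begin{tabular}[c]{@{}c@{}}three claims of\\ a few lines each\end{tabular} \\ \hline
\multicolumn{1}{|l|}{Hardness for $k+\gamma$} & W[1] & W[2] \\ \hline
\end{tabular}

\smallskip
{\small Here $H$ is the input graph of the source problem and $n$ is the number of agents.}
\end{table}

\subsection{Related work}

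Stability against swaps goes back to Alcalde~\cite{Alcalde}. Massand and Simon~\cite{MS19} show, in a slightly more general model, that improving swaps converge under symmetric preferences, while finding a stable outcome is PLS-complete. Ceylan, Chen, and Roy~\cite{CCR23} prove that deciding whether a stable arrangement \emph{exists} is W[1]-hard on a clique plus isolated vertices, parameterized by the order of the clique. Their reduction is from \textsc{Independent Set} and necessarily uses asymmetric preferences.

Closeness to a stable solution has also been considered in other settings. Chen, Chmurovic, Jogl, and Sorge~\cite{CCJS21} study whether an exchange-stable matching can be reached by $k$ swaps of blocking pairs. The corresponding seat graph is a perfect matching, whose vertex cover number is $n/2$. Ganian, Hoang, Komusiewicz, and Morawietz~\cite{GHKM26} prove parameterized lower bounds in terms of the distance to a local optimum for problems such as \textsc{Weighted Independent Set}.

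Three ingredients of our construction come from earlier work. From~\cite{BHJOOZ} we take the observation that, of $k+2$ agents placed in a clique, two are still there after $k$ swaps. The values $1$ and $-n$ are those of the \emph{aversion to enemies} preferences of Dimitrov, Borm, Hendrickx, and Sung~\cite{DBHS06}. Finally, choosing $k$ vertices by means of $k$ cliques is a standard device in reductions for domination problems, see~\cite[Chapter~13]{Cygan}.

\section{Preliminaries}

For a vertex $v$ of a graph $G$, we write $N_G(v)$ for its set of neighbors and $N_G[v]=N_G(v)\cup\{v\}$. A set $D\subseteq V(G)$ is \emph{dominating} if it meets $N_G[w]$ for every $w\in V(G)$. The \emph{vertex cover number} of $G$ is the least size of a vertex set that meets every edge. Our terminology for parameterized complexity follows~\cite{Cygan}.

\subsection{Models}

We recall the model of~\cite{BHJOOZ}. Let $\bP$ be a set of $n$ agents and let $G$ be an undirected graph with $n$ vertices. Each $p\in\bP$ has a \emph{preference} $f_p\colon\bP\setminus\{p\}\to\mathbb{R}$. The preferences are \emph{symmetric} if $f_p(q)=f_q(p)$ for all distinct $p,q$.

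\begin{definition}[Arrangement and utility]
An \emph{arrangement} is a bijection $\pi\colon\bP\to V(G)$. It gives agent $p$ the \emph{utility} $U_p(\pi)=\sum_{v\in N_G(\pi(p))}f_p(\pi^{-1}(v))$.
\end{definition}

\begin{definition}[Stability]
A \emph{swap} of two agents exchanges their vertices and leaves everybody else in place. Two agents form a \emph{blocking pair} for $\pi$ if their swap strictly increases the utilities of both. An arrangement is \emph{stable} if it has no blocking pair.
\end{definition}

The problem \lsta{} is the following.
\begin{description}
\item[Input:] Agents $\bP$ with their preferences, a seat graph $G$, an arrangement $\pi$, and an integer $k$.
\item[Task:] Decide whether some sequence of at most $k$ swaps turns $\pi$ into a stable arrangement.
\end{description}
As in~\cite{BHJOOZ}, the swaps in the sequence are arbitrary.

\subsection{Tools}

\ds{} asks whether a given graph $H$ has a dominating set of size at most $k$.

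\begin{theorem}[\cite{DF95,CHKX06}]\label{thm:ds}
\ds{} is W[2]-hard parameterized by $k$. Under ETH, it cannot be solved in time $g(k)\,|V(H)|^{o(k)}$ for any computable function $g$.
\end{theorem}

\section{Parameterized Complexity of Local Search}

\begin{theorem}\label{thm:main}
\lsta{} is W[2]-hard, and hence W[1]-hard, parameterized by $k$. This holds even if the preferences are symmetric with values in $\{-n,1\}$ and the seat graph consists of a clique of order $k+2$ and isolated vertices.
\end{theorem}

\begin{proof}
Let $(H,k)$ be an instance of \ds{}, where we may assume $1\le k\le |V(H)|$. We take a set $\bX$ of $k+2$ agents and $k+1$ copies of $V(H)$:
\[
\bP=\bX\cup\bV_0\cup\bV_1\cup\dots\cup\bV_k,
\qquad \bV_i=V(H)\times\{i\},
\qquad n=|\bP|.
\]
Two distinct agents are \emph{enemies} if
\begin{itemize}
\item they lie in the same one of the sets $\bX,\bV_1,\dots,\bV_k$, or
\item they are $(w,0)$ and $(v,i)$ with $v\in N_H[w]$ and $1\le i\le k$.
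\end{itemize}
We set $f_p(q)=-n$ if $p$ and $q$ are enemies, and $f_p(q)=1$ otherwise. The seat graph consists of a clique of order $k+2$, called the \emph{table}, and $n-k-2$ isolated vertices. The initial arrangement $\pi$ seats $\bX$ at the table, and $k$ swaps are allowed.

Informally, an agent wants to be at the table exactly when it has no enemy there. Two agents of $\bX$ are always left at the table and want to get away. To keep the agents of $\bV_0$ from taking their seats, we must bring a dominating set to the table. The copies $\bV_1,\dots,\bV_k$ allow us to do so without creating any further conflict.

\begin{claim}\label{claim:block}
Let $\bT$ be the set of agents at the table in some arrangement. The blocking pairs are exactly the pairs $p\in\bT$, $q\notin\bT$ such that $\bT\setminus\{p\}$ contains an enemy of $p$ and no enemy of $q$.
\end{claim}
\begin{claimproof}
Swapping two agents at the table, or two isolated agents, changes no utility. Swapping $p\in\bT$ with $q\notin\bT$ changes the utility of $p$ from $\sum_{r\in\bT\setminus\{p\}}f_p(r)$ to $0$, and that of $q$ from $0$ to $\sum_{r\in\bT\setminus\{p\}}f_q(r)$. Each sum has $k+1<n$ terms, so it is negative if some term is $-n$ and positive otherwise.
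\end{claimproof}

\begin{claim}\label{claim:forward}
If $H$ has a dominating set of size at most $k$, then $k$ swaps can make $\pi$ stable.
\end{claim}
\begin{claimproof}
List the dominating set as $d_1,\dots,d_k$, with repetitions if necessary, and let $\bS=\{(d_1,1),\dots,(d_k,k)\}$. Swap the agents of $\bS$ with $k$ distinct agents of $\bX$. The table now holds $\bS$ and two agents $x,x'\in\bX$.

No agent of $\bS$ has an enemy in $\bS\cup\bX$. By Claim~\ref{claim:block}, a blocking pair would therefore consist of one of $x,x'$, say $x$, and an isolated agent $q$ with no enemy in $\bS\cup\{x'\}$. There is no such $q$. Indeed, an isolated agent of $\bX$ is an enemy of $x'$, an isolated agent of $\bV_i$ with $i\ge1$ is an enemy of $(d_i,i)$, and each $(w,0)$ has an enemy in $\bS$ because some $d_i$ lies in $N_H[w]$.
\end{claimproof}

\begin{claim}\label{claim:backward}
If at most $k$ swaps make $\pi$ stable, then $H$ has a dominating set of size at most $k$.
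\end{claim}
\begin{claimproof}
Let $\bT$ be the set of agents at the table after the swaps. A swap brings at most one agent to the table, so $|\bT\setminus\bX|\le k$. Hence $\bT$ contains two distinct agents $x,x'\in\bX$, and the set
\[
D=\{v\in V(H)\mid (v,i)\in\bT \text{ for some } 0\le i\le k\}
\]
has size at most $k$. Suppose that $D\cap N_H[w]=\emptyset$ for some $w\in V(H)$. Then neither $(w,0)$ nor any of its enemies is in $\bT$. Since $x'$ is an enemy of $x$, Claim~\ref{claim:block} shows that $x$ and $(w,0)$ form a blocking pair, a contradiction. Thus $D$ is dominating.
\end{claimproof}

The construction takes polynomial time and keeps the parameter $k$, so the statement follows from Theorem~\ref{thm:ds}.
\end{proof}

The seat graph above has vertex cover number $\gamma=k+1$, so $k+\gamma=2k+1$. This gives the first corollary.

\begin{corollary}\label{cor:vc}
\lsta{} is W[2]-hard parameterized by $k+\gamma$, even for symmetric preferences with two values.\footnote{If exactly four values are desired, as in the statements of~\cite{BHJOOZ}, give two of the pairs in $\bX$ the values $-n-1$ and $-n-2$. Claim~\ref{claim:block} only needs the value of each pair of enemies to be at most $-n$.}
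\end{corollary}

The number of values cannot be lowered further. If all preferences are equal, then a swap merely exchanges the utilities of the two agents, and every arrangement is stable.

Next we consider the running time. As noted in~\cite{BHJOOZ}, exhaustive search is available: there are at most $n^{2k}$ sequences of at most $k$ swaps, and stability can be tested in polynomial time. On the other hand, our instance has $n=(k+1)|V(H)|+k+2\le 5k|V(H)|$ agents and $k+\gamma=2k+1$. An algorithm with running time $g(k+\gamma)\,n^{o(k+\gamma)}$ would thus solve \ds{} in time $g'(k)\,|V(H)|^{o(k)}$, where $g'$ is computable if $g$ is. Theorem~\ref{thm:ds} now yields the following.

\begin{corollary}\label{cor:eth}
\lsta{} admits an $n^{O(k)}$-time algorithm. Under ETH, it admits no $g(k+\gamma)\,n^{o(k+\gamma)}$-time algorithm for any computable function $g$, even for symmetric preferences with two values.
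\end{corollary}

Finally, one may wish to allow a swap only if the two agents form a blocking pair at that moment. Claim~\ref{claim:backward} covers such sequences as a special case. In Claim~\ref{claim:forward}, the table holds at all times a subset of $\bS\cup\bX$ with at least two agents of $\bX$. By Claim~\ref{claim:block}, each of the $k$ swaps used there is a swap of a blocking pair.

\begin{corollary}
The lower bounds in Theorem~\ref{thm:main} and Corollaries~\ref{cor:vc} and~\ref{cor:eth} also hold if only blocking pairs may be swapped.
\end{corollary}

\section{Conclusion}

In this paper, we gave a short proof of the hardness of \lsta{} established in~\cite{BHJOOZ}. For symmetric two-valued preferences on a clique plus isolated vertices, one reduction shows that (1) the problem is W[2]-hard for $k+\gamma$, and (2) it cannot be solved in time $n^{o(k+\gamma)}$ under ETH.

Our argument leaves two cases untouched. First, it relies on negative preferences, and it would be interesting to know the complexity for symmetric preferences with values in $\{0,1\}$. Second, our table grows with $k$, so the reduction says nothing about the parameter $k$ on seat graphs of constant vertex cover number.

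\end{document}
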